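# Limits on Compressing the Pieces of a δ-Disc Graph with Applications to Bottleneck Matching

Claude

*Autonomous unpublished manuscript*

## Abstract

The bottleneck, $\infty$-Wasserstein and Lévy-Prokhorov distances between planar point sets reduce to maximum matching in a $\delta$-disc graph. Lahn, Raghvendra and Ye (NeurIPS 2021) speed up this problem on low-density inputs by cutting the graph into pieces with few boundary vertices. In planar graphs, such a piece can also be compressed to about the size of its boundary. We show that this fails for $\delta$-disc graphs.

We construct pieces of constant density with $r$ points, only $O(\sqrt r)$ of them near the boundary, whose effect on the maximum matching takes $\Omega(r)$ bits to describe. This holds even if the description may stretch $\delta$ by any factor less than $\sqrt2$. The constant is sharp for *clean* pieces, where all points closer than $\delta$ to the boundary lie on it and belong to the same one of the two input sets. These include our examples, and at stretch $\sqrt2$ they compress to a size near-linear in the number of points near the boundary. For arbitrary pieces, we prove such a bound at stretch $2+\sqrt2$. Finally, suppose only reachability in one residual graph has to be kept. Then a piece of constant density in a cell of side $\theta\delta$ compresses to $O(\theta^{4/3})$ edges, and $\Omega(\theta^{4/3}/\log\theta)$ edges can be necessary. All our bounds concern size, not running time.

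## 1 Introduction

For finite sets $A,B\subset\mathbb R^2$, the *$\delta$-disc graph* $G_\delta$ joins $a\in A$ to $b\in B$ whenever $\|a-b\|\le\delta$. The *density* of the input is the largest number of its points in a disc of radius $\delta$. When $|A|=|B|=n$, the bottleneck (or $\infty$-Wasserstein) distance is the least $\delta$ for which $G_\delta$ has a perfect matching. The Lévy-Prokhorov distance is the least $\delta$ for which $G_\delta$ has a matching with at least $(1-\delta)n$ edges [13].

**Matching by pieces:** Building on [12], Lahn, Raghvendra and Ye [13] find a maximum matching in $\tilde O(n^{4/3}k^{1/3})$ time for inputs of density $k$. They cut the plane into cells of side $\theta\delta$. A cell contains $O(\theta^2k)$ points, and only $O(\theta k)$ of them can have neighbors in other cells. Every phase of their algorithm may nevertheless search the interior of every cell.

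A natural way to improve this is to replace each interior by a small summary. Compressed pieces underlie the planar minimum-cost matching algorithms of [2, 11], the faster of which takes $\tilde O(n^{6/5})$ time. Indeed, consider a planar bipartite graph with $w$ boundary vertices on one face. Then $O(w\log w)$ bits specify which sets of boundary vertices can be deleted so that a perfect matching remains [15, 16]. Also, reachability among these vertices in a residual graph is represented by a digraph with $O(w\log w)$ edges [17].

Low-density $\delta$-disc graphs appear to be close to planar. They have separators of the same size, and any two crossing edges are joined by a third edge. We ask how far their pieces can be compressed.

**Summaries:** Let $Q$ be a closed square of side $\theta\delta$. We call the set $P$ of input points in $Q$ a *piece*. (A piece in [13] is a connected component of such a set. All our examples are connected.) The *depth* of a point of $Q$ is its distance to $\partial Q$. The *rim* of $P$ consists of its points of depth at most $3\delta$. We write $r=|P|$ and let $w$ be the size of the rim. A piece is *clean* if each of its points of depth less than $\delta$ lies on $\partial Q$ and belongs to $B$.

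Let $\nu_\delta$ denote the size of a maximum matching in $G_\delta$. For $\alpha\ge1$, an *$\alpha$-summary* of $P$ is a bit string with the following property. Given the string, the coordinates of the rim, and any finite set $Z$ of points of $A$ and $B$ outside $Q$, a fixed decoder returns a number between $\nu_\delta(P\cup Z)$ and $\nu_{\alpha\delta}(P\cup Z)$. We place no limit on the time for encoding or decoding.

Our results are as follows.

- For every $\alpha<\sqrt2$, some clean pieces of constant density need $\alpha$-summaries of $\Omega(\theta^2)=\Omega(w^2)$ bits (Theorem 1). This is the cost of storing the entire graph.
- At every sufficiently large density $k$, exact summaries can need $\Omega(\theta^2k)$ bits (Theorem 2). This is tight within a logarithmic factor.
- Every clean piece has a $\sqrt2$-summary of $O(w\log w+\log r)$ bits. So for clean pieces, the size drops from quadratic to near-linear exactly at $\sqrt2$. Arbitrary pieces have $(2+\sqrt2)$-summaries of the same size (Theorem 3).
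- For a fixed matching and constant density, residual reachability between rim points can be represented with $O(\theta^{4/3})$ edges. This is tight within a logarithmic factor (Theorem 4).

These results limit methods that replace a piece by a smaller or a planar object. They do not bound the time needed for matching. For instance, Cabello *et al.* [4] use general maximum flow to compute a bottleneck matching in $O(n^{4/3+\varepsilon})$ time at any density.

**Related work:** Assadi *et al.* [3] show that sketching matchings in a general graph with $w$ terminals takes $\tilde\Theta(w^2)$ bits. Like them, we store a matrix and read one entry with one query. Their instance contains an arbitrary bipartite graph, which $\delta$-disc graphs cannot realize. Our task is to neutralize the additional edges forced at crossings. We know of no earlier lower bound above $w\log w$ for $\delta$-disc pieces.

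Gurjar *et al.* [7] rule out planar matching gadgets for ordinary crossings, which have no additional edge. Edges forced at crossings are used for reachability in transmission graphs in [8, 19]. Storing a set function through its values on cyclic intervals, as in Theorem 3, is an idea from positroids [9] and from planar metric compression [1]. Theorem 4 uses the perturbed incidences of Fox, Pach and Suk [6] and adapts hierarchical cuttings [5].

## 2 Summaries of a piece

Section 2.1 fixes notation. Section 2.2 gives the lower bounds, and Section 2.3 gives the upper bound.

### 2.1 Preliminaries

We scale so that $\delta=1$, except where stated otherwise. The *color* of a point is the set, $A$ or $B$, that it belongs to. Points of different colors may coincide. For $X\subseteq B$, let $N(X)$ be its set of neighbors. By the deficiency form of Hall's theorem,
$$\nu_1=|B|-\max_{X\subseteq B}\big(|X|-|N(X)|\big).\tag{1}$$

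**Residual graph:** Given a matching $M$, we direct its edges from $A$ to $B$ and all other edges from $B$ to $A$. The matching is maximum if and only if no directed path leads from a free vertex of $B$ to a free vertex of $A$. Such a path is an *augmenting path*.

**Wires:** A *wire* is a sequence of collinear points that alternate in color, induce a path, and have both ends in $B$. To *cap* an end, we add a point of $A$ on the line of the wire, at distance $1$ beyond that end. In our constructions, a cap lies outside $Q$ and has no other neighbor. So, for the existence of a perfect matching, capping an end is the same as deleting it.

A wire with exactly one capped end has a unique perfect matching. In its residual graph, the rest of the wire is a path directed away from the capped end.

### 2.2 Pieces that cannot be compressed

**Theorem 1.** *For every sufficiently large $\theta$, there is a family of clean pieces of density $O(1)$, all with the same rim, on which $\alpha$-summaries need $\Omega(\theta^2)$ bits for every $1\le\alpha<\sqrt2$. This also holds for randomized summaries that succeed with probability $2/3$ for each $Z$.*

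**The weave:** Let $m=\lfloor(\theta-8)/12\rfloor$, and let $\sigma$ be an $m\times m$ binary matrix. In the middle of $Q$, place an $m\times m$ array of square *blocks* of side $12$. We run $m$ horizontal wires (*rows*, numbered upward) and $m$ vertical wires (*columns*, numbered rightward) through the block centers. Row $i$ and column $j$ cross at the center of block $(i,j)$.

Within a block, each wire has points at offsets $0,\pm1,\pm5,\pm6$ from the center. The points at $\pm6$ belong to $B$. On both sides, the stretch from offset $1$ to offset $5$ is divided into equal steps. With four steps the central point belongs to $B$, and with five steps it belongs to $A$. If $\sigma(i,j)=1$, we use four steps for the row and five for the column. If $\sigma(i,j)=0$, we do the opposite.

Finally, we prolong each wire to $\partial Q$ at both ends, independently of $\sigma$. Each prolongation has an even number of steps with lengths in $[1/2,1]$, and its last step has length $1$.

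The resulting piece is the *weave* $P_\sigma$. It is clean and has density $O(1)$. Neither its rim nor its size depends on $\sigma$.

Its edges are the steps of the wires and one *crossing edge* in each block, which joins the two central points. Every other pair of opposite colors, including pairs with caps, is at distance at least $\sqrt2$. To see this, note that three consecutive steps span at least $3/2$. Also, each central point has the same color as the points at offsets $\pm1$ on the other wire.

When a crossing edge is not in the matching, it is directed from the row to the column if $\sigma(i,j)=1$, and from the column to the row otherwise.

**Reading one entry:** Fix $(i,j)$. Assign each point to a nearest block on its wire, and give the points of block $(i',j')$ the potential
$$\varphi=(i'-i)(j'-j).$$
This potential vanishes on row $i$ and column $j$. Along every other wire, it is strictly monotone from block to block.

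Let $Z_{ij}$ consist of the following caps. Row $i$ gets no cap, and column $j$ gets two. Every other wire gets one cap, at the end where $\varphi$ is larger.

**Lemma 1.** *$P_\sigma\cup Z_{ij}$ has a perfect matching if and only if $\sigma(i,j)=1$.*

*Proof.* Delete the caps and the capped ends. Match every wire other than row $i$ and column $j$ along itself. Row $i$ has both ends in $B$, and column $j$ now has both ends in $A$.

If $\sigma(i,j)=1$, add the crossing edge of block $(i,j)$ to the matching. It uses a point of $B$ from the row and a point of $A$ from the column. The four remaining subpaths have even numbers of vertices, so the matching extends to a perfect one.

Suppose $\sigma(i,j)=0$. Match row $i$ and column $j$ along themselves, leaving one end of each free. If a perfect matching exists, an augmenting path leads from the free end of row $i$ to the free end of column $j$. Both ends have potential $0$.

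No residual edge increases $\varphi$. Moreover, an edge between two blocks strictly decreases $\varphi$ unless it lies on row $i$ or column $j$. So the path changes blocks only along these two wires. It must therefore first enter column $j$ in block $(i,j)$, through the crossing edge. That edge is directed from the column to the row, a contradiction. $\square$

**Proof of Theorem 1:** The graphs $G_1$ and $G_\alpha$ on $P_\sigma\cup Z_{ij}$ are equal. By Lemma 1, an $\alpha$-summary of $P_\sigma$ reveals any requested entry of $\sigma$. A message from which any requested bit of an $m^2$-bit string can be recovered with probability $2/3$ has $\Omega(m^2)$ bits in the worst case [10]. $\square$

This bound is tight. At constant density, $O(1)$ bits per unit square describe the whole graph. To obtain the dependence on the density, we replace each wire by a bundle of wires.

**Theorem 2.** *For all sufficiently large $\theta$ and $k$, there is a family of pieces of density at most $k$, all with the same rim, on which $1$-summaries, even randomized ones, need $\Omega(\theta^2k)$ bits.*

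The proof is in Section A. A piece of density $k$ has $r=O(\theta^2k)$ points, and there are $2^{O(r\log r)}$ labeled $\delta$-disc graphs on $r$ points by Warren's theorem [18]. Hence Theorem 2 is tight within a logarithmic factor.

### 2.3 Compression at stretch $\sqrt2$

**Theorem 3.** *Every clean piece has a $\sqrt2$-summary, and every piece has a $(2+\sqrt2)$-summary, of $O(w\log w+\log r)$ bits.*

The constant $\sqrt2$ enters through the following lemma, which is proved in Section B.

**Lemma 2.** *Let $X$ be a finite set of points. There is a finite union $K$ of points and segments, with $X\subseteq K\subseteq\operatorname{conv}(X)$, such that:*

*(i) distinct connected components of $K$ are at distance greater than $2$;*

*(ii) every point at distance greater than $\sqrt2$ from $X$ is at distance greater than $1$ from $K$.*

**A set function on the boundary:** Let $\Lambda$ be a closed square. Let $H\subset\Lambda$ and $T\subset\partial\Lambda$ be finite sets, and let $A_0$ be a finite set of points within distance $1$ of $\Lambda$. We treat these three sets as disjoint, even when locations coincide. For a point set $X$, let $N_0(X)$ consist of the points of $A_0$ within distance $1$ of $X$.

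A set $U\subseteq H\cup T\cup A_0$ is *closed* if it contains $N_0(U\cap(H\cup T))$. For $W\subseteq T$, define
$$\operatorname{val}(U)=|U\cap H|-|U\cap A_0|,\qquad d(W)=\max\{\operatorname{val}(U): U\text{ closed},\ W\subseteq U\}.$$
Unions and intersections of closed sets are closed, and $\operatorname{val}$ is additive. Hence $d$ is non-increasing and *supermodular*:
$$d(W)+d(W')\le d(W\cup W')+d(W\cap W').$$

An *interval* is a set of consecutive points of $T$ along $\partial\Lambda$, including $\emptyset$ and $T$. Let $\tilde d(W)$ be the minimum of $d'(W)$ over all non-increasing supermodular functions $d'$ that agree with $d$ on intervals. Then $\tilde d\le d$, and $\tilde d$ is determined by the values of $d$ on intervals. The next lemma shows that passing to $\tilde d$ loses no more than stretching the radius to $\sqrt2$.

**Lemma 3.** *Let $X\subseteq H$ and $W\subseteq T$. Let $C$ consist of the points of $A_0$ within distance $\sqrt2$ of $X\cup W$. Then $\tilde d(W)\ge|X|-|C|$.*

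*Proof.* Since $d(\emptyset)\ge0$, we may assume that $X\cup W$ is nonempty. Apply Lemma 2 to it, and let $K_1,\dots,K_s$ be the components of $K\subseteq\Lambda$.

The *shape* of an element of $H\cup T$ is its location. The shape of $a\in A_0$ is the intersection of $\Lambda$ with the closed unit disc around $a$. Every shape is nonempty and convex, and it meets at most one $K_i$. Let $U$ be the set of elements whose shapes meet $K$. It is closed and contains $X\cup W$. By Lemma 2(ii), $\operatorname{val}(U)\ge|X|-|C|$.

*Decomposing $U$.* For each $i$ and each component $F$ of $\Lambda\setminus K_i$, form the closed set of all elements whose shapes are not contained in $F$. Call these sets $U_1,\dots,U_{\mu+s}$, where $\mu\ge0$. A shape that misses $K_i$ lies in exactly one such $F$, and a shape that meets $K_i$ lies in none. Therefore
$$\sum_e\mathbf 1_{U_e}=\mu+\mathbf 1_U.\tag{2}$$

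Each $W_e=U_e\cap T=T\setminus F$ is an interval. Indeed, $F$ is path-connected. So is $\Lambda\setminus F$, since from any of its points one can walk straight toward $K_i$ until first hitting it. Two disjoint paths in $\Lambda$ cannot have ends that alternate along $\partial\Lambda$.

*Uncrossing.* Let $d'$ be as in the definition of $\tilde d$. Repeatedly replace two incomparable sets among the $W_e$ by their union and intersection. This increases $\sum_e|W_e|^2$, so it ends with a chain. By (2), the chain consists of $\mu$ copies of $T$, the set $U\cap T$, and $s-1$ empty sets. Supermodularity gives
$$\sum_e d(W_e)\le\mu\,d(T)+d'(U\cap T)+(s-1)\,d(\emptyset).\tag{3}$$

*Comparing with optimal sets.* Let $U^-$ and $U^+$ attain $d(\emptyset)$ and $d(T)$. For any closed $V$, we have $\operatorname{val}(V\cap U^-)\le d(\emptyset)$ and $\operatorname{val}(V\cup U^+)\le d(T)$. By additivity, neither taking the union with $U^-$ nor intersecting with $U^+$ lowers the value of a closed set. In particular, we may assume $U^-\subseteq U^+$.

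Put $\overline V=(V\cup U^-)\cap U^+$. Checking (2) separately on $U^-$, on $U^+\setminus U^-$ and outside $U^+$ gives
$$\sum_e\mathbf 1_{\overline{U_e}}=\mu\,\mathbf 1_{U^+}+\mathbf 1_{\overline U}+(s-1)\,\mathbf 1_{U^-}.$$
Since $W_e\subseteq\overline{U_e}$ and $\operatorname{val}(\overline U)\ge\operatorname{val}(U)$, it follows that
$$\sum_e d(W_e)\ge\mu\,d(T)+\operatorname{val}(U)+(s-1)\,d(\emptyset).\tag{4}$$
From (3) and (4), $d'(W)\ge d'(U\cap T)\ge\operatorname{val}(U)$. $\square$

**Proof of Theorem 3:** We choose $\Lambda$, $T$, $H\subseteq B\cap Q$ and $A_0\subseteq A\cap Q$, with $N(H)\subseteq A_0$, so that the following holds for every $Z$.

$(*)$ For every $X'\subseteq B\setminus H$, there is $W\subseteq T$ such that $N_0(X')\subseteq N_0(W)$, and every point of $A_0$ within distance $\sqrt2$ of $W$ is within distance $\alpha$ of $X'$.

For a clean piece and $\alpha=\sqrt2$, let $\Lambda=Q$ and $A_0=A\cap Q$. Let $T$ be a copy of $B\cap\partial Q$, and let $H$ consist of the other points of $B\cap Q$. No point outside $Q$ is adjacent to $H\cup A_0$, so $W=X'\cap\partial Q$ satisfies $(*)$.

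For an arbitrary piece and $\alpha=2+\sqrt2$, we may assume $\theta>6$, since otherwise the rim is all of $P$. Let $\Lambda$ be the square of points of depth at least $1$, and let $H=B\cap\Lambda$. Let $A_0$ consist of the points of $A$ within distance $1$ of $\Lambda$.

Consider the circles of radii $1$ and $\sqrt2$ around the points of $A_0$. Only those centered on the rim meet $\partial\Lambda$, so they divide it into $O(w)$ points and open arcs. Let $T$ contain one representative of each. Given $X'$, let $W$ consist of the representatives of all points of $\partial\Lambda$ within distance $2$ of $X'$. A unit disc that meets both $X'$ and $\Lambda$ contains such a point. This gives the first part of $(*)$, and the triangle inequality gives the second.

**Encoding:** The summary stores $|B\cap Q|$ and the values of $d$ on intervals. Let $t_1,t_2,\dots$ be the points of $T$ in cyclic order. We store $d(\emptyset)\in[0,r]$ and the differences $d(\emptyset)-d(\{t_i\})\in[0,w]$.

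For the interval $I$ of length $\ell\ge2$ starting at $t_i$, let $g_i(\ell)=d(I\setminus\{t_i\})-d(I)$. This is a non-negative integer. By supermodularity, it is non-increasing in $\ell$. Moreover,
$$\sum_i g_i(2)\le\sum_i|N_0(t_i)\setminus N_0(t_{i+1})|=O(w),$$
because a disc meets $\partial\Lambda$ in at most four arcs. So it suffices to store each $g_i(2)$ and the positions of $O(w)$ unit decreases. The total is $O(w\log w+\log r)$ bits.

**Decoding:** From the summary, the rim and $Z$, the decoder computes
$$\Delta=\max_{X'\subseteq B\setminus H,\ W\subseteq T}\Big(|X'|-|N(X')\setminus N_0(W)|+\tilde d(W)\Big)$$
and returns $|B|-\Delta$.

For each $W$, some $X\subseteq H$ satisfies $d(W)=|X|-|N_0(X\cup W)|$. Since $\tilde d\le d$, the corresponding term is at most $|X\cup X'|-|N(X\cup X')|$. By (1), the output is at least $\nu_1$.

Conversely, take any $X\subseteq H$ and $X'\subseteq B\setminus H$. Choose $W$ by $(*)$, and let $C\subseteq A_0$ be as in Lemma 3. The set $N(X')\setminus N_0(W)$ is disjoint from $A_0$. Both it and $C$ lie in the neighborhood $N_\alpha(X\cup X')$ of $X\cup X'$ in $G_\alpha$. Lemma 3 therefore gives $\Delta\ge|X\cup X'|-|N_\alpha(X\cup X')|$. By (1) applied to $G_\alpha$, the output is at most $\nu_\alpha$. $\square$

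## 3 Compressed residual graphs

An augmenting-path algorithm needs less than a summary, because it can compress a piece again whenever the matching in it changes. Fix a matching. A *compressed residual graph* of $P$ is a digraph that contains the rim and has the same reachability between rim points as the residual graph induced on $P$. It may have arbitrary additional vertices.

**Theorem 4.** *For every piece of density $O(1)$ and every matching, there is a compressed residual graph with $O(\theta^{4/3})$ edges. For every sufficiently large $\theta$, there are such a piece and a matching for which $\Omega(\theta^{4/3}/\log\theta)$ edges are necessary.*

Both bounds come from one class of matrices. Call a binary matrix $\sigma$ *uncrossed* if there are no $i<i'$ and $j<j'$ with
$$\sigma(i,j)=\sigma(i',j')=1,\qquad\sigma(i,j')=\sigma(i',j)=0.\tag{5}$$
Section C proves the upper bound by splitting residual reachability into uncrossed matrices. For the lower bound, we show that every uncrossed matrix occurs.

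**Lemma 4.** *Match each wire of $P_\sigma$ along itself, leaving its left or bottom end free. If $\sigma$ is uncrossed, then the left end of row $i$ reaches the top end of column $j$ if and only if $\sigma(i,j)=1$.*

*Proof.* Rows are directed rightward and columns upward. If $\sigma(i,j)=1$, the crossing edge of block $(i,j)$ gives a path.

Conversely, a path visits row $i_1=i$, column $j_1$, row $i_2$, and so on, until it ends on column $j_t=j$. Its turns show that $\sigma(i_\ell,j_\ell)=1$ and $\sigma(i_{\ell+1},j_\ell)=0$. Both index sequences are strictly increasing. If $\sigma(i,j_\ell)=1$, then excluding (5) on rows $i,i_{\ell+1}$ and columns $j_\ell,j_{\ell+1}$ gives $\sigma(i,j_{\ell+1})=1$. By induction, $\sigma(i,j)=1$. $\square$

**Proof of the lower bound in Theorem 4:** We count uncrossed matrices by the method of [6]. Let $g=\lfloor(m/2)^{1/3}\rfloor$. Index the rows by the lines $y=sx+c$ with integers $1\le s\le g$ and $1\le c\le g^2$, sorted by $s$. Index the columns by the integer points $(x,y)$ with $1\le x\le g$ and $1\le y\le2g^2$, sorted by $x$.

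Let $\Phi=y-sx-c$. Set $\sigma=1$ where $\Phi>0$ and $\sigma=0$ where $\Phi<0$. Choose $\sigma$ freely at the $g^4$ entries where $\Phi=0$, and pad with zeros to size $m\times m$.

A zero row or column cannot take part in (5). For the other rows $i<i'$ and columns $j<j'$,
$$\Phi(i,j)+\Phi(i',j')-\Phi(i,j')-\Phi(i',j)=-(s'-s)(x'-x)\le0.$$
So (5) would force all four values of $\Phi$ to vanish, and two distinct lines would share two points. Hence all $2^{g^4}$ matrices are uncrossed.

By Lemma 4, these matrices give $2^{\Omega(\theta^{4/3})}$ different reachability relations. A digraph with $e$ edges and $O(\theta)$ labeled vertices is described, up to isolated vertices, by $O((e+\theta)\log(e+\theta))$ bits. The bound follows. $\square$

## 4 Applications

### 4.1 Bottleneck and Lévy-Prokhorov distances

An $\alpha$-approximation of a distance $D$ is a number in $[D,\alpha D]$.

**Theorem 5.** *Let $\alpha<\sqrt2$ and $|A|=|B|=n$. Consider a one-pass algorithm that $\alpha$-approximates the bottleneck or the Lévy-Prokhorov distance with probability $2/3$. After reading the points of a square $Q$, it must keep $\Omega(n)$ bits in the worst case. This holds even if, at the scale $\delta$ being tested, the density is $O(1)$ and only $O(\sqrt n)$ points lie in the rim or outside $Q$.*

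*Proof.* Present $P_\sigma$ and then $Z_{ij}$, so that $n=\Theta(m^2)$. The bottleneck distance is at most $\delta$ if $\sigma(i,j)=1$, and at least $\sqrt2\,\delta$ otherwise. Scale the instance so that $\sqrt2\,\delta<1/n$. For $\varepsilon<1/n$, a matching with at least $(1-\varepsilon)n$ edges is perfect, so the Lévy-Prokhorov distance has the same gap. In both cases, the memory reveals any requested entry of $\sigma$, and the bound follows as in Theorem 1. $\square$

### 4.2 Replacing a piece by another graph

Lahn, Raghvendra and Ye [13] ask for a parallel combinatorial algorithm for $\delta$-disc graph matching. Such an algorithm exists for perfect matching in planar bipartite graphs [14], so one might try to replace each piece by a planar gadget. Call a graph $G'$ a *replacement* for $P_\sigma$ if it contains the $4m$ wire ends and, for every set $S$ of ends, $G'-S$ has a perfect matching exactly when $P_\sigma-S$ does.

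**Theorem 6.** *For all but a $2^{-\Omega(m^2)}$ fraction of the matrices $\sigma$, every replacement for $P_\sigma$ has $\Omega(r/\log r)$ edges, and no replacement is a planar bipartite graph with the ends on one face.*

*Proof.* By Lemma 1, the family of sets $S$ that leave a perfect matching determines $\sigma$. For a small constant $c$, graphs with at most $cm^2/\log m$ edges give at most $2^{m^2/2}$ such families. Planar bipartite graphs with the ends on one face, in any order, give $2^{O(m\log m)}$ families [15, 16]. There are $2^{m^2}$ matrices, and $r=\Theta(m^2)$. $\square$

## 5 Conclusion

Low-density $\delta$-disc graphs have the small separators of planar graphs, but their pieces can be incompressible. Fixing the matching reduces the worst-case size of a constant-density piece from $\Theta(\theta^2)$ only to $\tilde\Theta(\theta^{4/3})$. For clean pieces, near-linear summaries appear exactly at stretch $\sqrt2$. For arbitrary pieces, we have only located this threshold between $\sqrt2$ and $2+\sqrt2$. Does stretch $\sqrt2$ suffice for every piece?

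## A Proof of Theorem 2

Let $\kappa$ be a positive integer, and let $\eta>0$ be sufficiently small in terms of $\kappa$. In this section, $\delta=\sqrt{1+\eta^2}$. Let $L$ be the largest even integer that is at most $\theta\delta$. Choose coordinates so that $Q$ is concentric with the square $[\frac35,\frac35+L]\times[-\frac15,-\frac15+L]$. All wires run from side to side of this smaller square, so their caps lie outside $Q$.

**Construction:** For integers $2\le i,j\le L/4-2$ and $1\le s,t\le\kappa$, create the following wires.

- Row $(i,s)$ lies on $y=4i+3s\eta$. It has points of $B$ at $x\in\frac35+2\mathbb Z$ and points of $A$ at $x\in-\frac25+2\mathbb Z$.
- Column $(j,t)$ lies on $x=4j-4t\eta$. It has points of $A$ at $y\in\frac45+2\mathbb Z$ and points of $B$ at $y\in-\frac15+2\mathbb Z$.

To store a bit $\sigma(i,j,s)$, move the point of row $(i,s)$ at $x=4j+\frac35$ by $\eta$, upward for $1$ and downward for $0$. The rim is unaffected. The density is $O(\kappa)$, so we can take $\kappa=\Theta(k)$. The piece stores $\Omega(\theta^2k)$ bits.

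Consecutive points of a wire remain adjacent. Distinct parallel wires have no edges between them, since points of opposite colors differ by at least $1$ along the wires and at least $2\eta$ across them. Block $(i,j)$ is the square of side $4$ centered at $(4j,4i)$. It contains two kinds of edges between rows and columns, which we list with offsets from its center.

- Every column point at offset $-\frac15$ is adjacent to every row point at offset $-\frac25$. When unmatched, these edges lead from a column, below the center, to a row, left of the center.
- The point of row $(i,s)$ at offset $\frac35$ and the point of column $(j,t)$ at offset $\frac45$ have squared distance
$$1+\tfrac85\eta\,\big(3(t-s)\mp1\big)+O(\kappa^2\eta^2),$$
with the minus sign when $\sigma(i,j,s)=1$. They are adjacent exactly when $t<s$, or when $t=s$ and $\sigma(i,j,s)=1$. When unmatched, these edges lead from a row, right of the center, to a column, above the center.

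**Reading $\sigma(i,j,s)$:** Leave row $(i,s)$ uncapped, and cap both ends of column $(j,s)$. Cap the other rows $(i,\cdot)$ on the left and the other columns $(j,\cdot)$ at the bottom. Cap every remaining wire at the end where $\varphi=(i'-i)(j'-j)$ is larger. If the bit is $1$, a perfect matching exists as in Lemma 1.

Suppose the bit is $0$. Delete the caps and capped ends. Match all wires along themselves, leaving free the left end of row $(i,s)$ and the top end of column $(j,s)$. As in Lemma 1, an augmenting path can change blocks only along the rows $(i,\cdot)$, which point right, and the columns $(j,\cdot)$, which point up.

The path starts on row $(i,s)$. It cannot leave this row in a block $(i,j')$ with $j'<j$. It would enter an upward column above the center and be forced out of the block along that column. It also cannot continue to the right of block $(i,j)$, since it could never return. So it turns in block $(i,j)$, onto a column $(j,t)$ with $t<s$.

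The path cannot leave this column in a block $(i',j)$ with $i'>i$. It would enter a leftward row to the left of the center and be forced out of the block along that row. Hence it never reaches column $(j,s)$, and no perfect matching exists.

A $1$-summary thus reveals any requested bit, and the bound follows as in Theorem 1. $\square$

## B Proof of Lemma 2

Start with $K=X$. While two components are within distance $2$, add a shortest segment $pq$ among all segments that join distinct components. This stops after fewer than $|X|$ steps and gives (i). By minimality, the relative interior of $pq$ misses the current set $K$. Also, if $p$ or $q$ lies in the relative interior of an earlier segment, then $pq$ is perpendicular to that segment.

For (ii), let $y$ be at distance greater than $\sqrt2$ from $X$. Let $D$ be the closed disc of radius $\sqrt2$ around $y$. Call an added segment a *guard* if it meets $D$ and both of its ends lie outside $D$. A guard cuts a chord shorter than $2$, so its line is at distance greater than $1$ from $y$. Its *shadow* is the part of $D$ on or beyond this line, as seen from $y$. It suffices to show, by induction, that the shadows cover $K\cap D$. Initially, $K\cap D$ is empty.

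Consider a new segment $pq$. If both ends lie outside $D$, then it misses $D$ or is itself a guard. Otherwise, consider an end in $D$, say $p$. It lies in the shadow of a guard $g$.

- If $p\notin g$, then $pq$ cannot cross $g$, so $pq\cap D$ stays in the shadow.
- If $p\in g$, then $pq$ is perpendicular to $g$. If it heads away from the side containing $y$, then $pq\cap D$ again stays in the shadow.

If neither case settles the matter, call $p$ *bad*. Thus a bad end lies on a guard, and the segment leaves it perpendicularly toward the side containing $y$. It remains to exclude the situation in which $p$ is bad and $q$ is either bad or outside $D$.

If $q$ is bad, then the two guards are parallel and $y$ lies between their lines. Hence $\|p-q\|>2$. If $q\notin D$, reflect $p$ in the line through $y$ parallel to $g$. The image lies in $D$, on the ray from $p$ through $q$, at distance greater than $2$ from $p$. Again $\|p-q\|>2$. Both cases contradict the choice of $pq$. $\square$

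## C Upper bound in Theorem 4

### C.1 Networks for uncrossed matrices

A *network* for a binary matrix is a digraph with a source for each row and a sink for each column, in which row $i$ reaches column $j$ exactly when entry $(i,j)$ is $1$.

**Lemma 5.** *Every uncrossed matrix with at most $m$ rows and $m$ columns has a network with $O(m^{4/3})$ edges.*

*Proof.* Pad with zeros so that the matrix is $m\times m$ and $m$ is a power of two.

*Sorting.* List the rows by decreasing index, and process the columns in order. While some row with a $1$ in the current column directly follows a row with a $0$, swap them. If a pair of rows were swapped twice, it would form pattern (5). So there are fewer than $m^2/2$ swaps, and the support of every column is a prefix of the list at some time.

*Narrow submatrices.* Each swap creates at most one new prefix set. Hence an uncrossed matrix with $g$ rows has $O(g^2)$ distinct columns. Pattern (5) is invariant under transposition, so any $g$ columns have $O(g^2)$ distinct row patterns. Create a node for each pattern, with edges to recursively built nodes for its two halves. This gives any $\ell\times g$ submatrix a network with $O(\ell+g^2)$ edges.

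*Boxes.* Place the list at a uniformly random offset from $\{0,\dots,m-1\}$ in an array of length $2m$. A *box* of size $s$ consists of an aligned range of $s$ positions and a time interval. The root box covers the whole array at all times. To form the children of a box of size $2s$, halve its range. For each half, cut the time interval after every $s$-th swap across an end of that half.

For $s\le m$, a swap crosses a boundary between aligned ranges of size $s$ with probability $1/s$. The expected number $n_s$ of boxes of size $s$ therefore satisfies $n_s\le2n_{2s}+m^2/s^2$, which gives $n_s\le4m^2/s^2$.

At most $2s$ rows visit a box of size $s$. Every other row stays ahead of it or behind it throughout its time interval. Give each box a node reached by exactly the rows that stay ahead. This takes one edge from the parent's node and at most $4s$ edges from visitors of the parent. Stop at $s=\Theta(m^{2/3})$. In expectation, there are $O(m^{4/3})$ edges and $O(m^{2/3})$ leaf boxes.

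*Columns.* Assign each nonzero column to the leaf that contains the last position of its prefix at the time its processing ends. Its support consists of the rows that stay ahead of this leaf and some of its visitors. One edge from the leaf's node accounts for the former.

For the visitors, split the columns of each leaf into as few groups of at most $m^{1/3}$ columns as possible. There are $O(m^{2/3})$ groups in expectation. Each gives a narrow submatrix, whose network has $O(m^{2/3})$ edges. The expected total is $O(m^{4/3})$, so some offset achieves this bound. $\square$

### C.2 From the residual graph to uncrossed matrices

We may assume that $\theta$ is large. Let $\Lambda$ be the square of points of depth at least $4$. Call the points of $P$ in $\Lambda$ *inner*, and call the others *terminals*. There are $O(\theta)$ terminals, and they include the rim.

The *ray* of a terminal starts at it and points away from its nearest point of $\Lambda$. Two rays are either disjoint or nested. Order the terminals counterclockwise by the points where their rays exit $Q$, breaking ties arbitrarily. Each terminal is within distance $6$ of its exit point.

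**Lemma 6.** *Let $S$ and $S'$ be sets of terminals from two disjoint intervals of this order. Suppose each set has a single color, and the exit points of $S$ are at distance greater than $20$ from those of $S'$. Consider the residual graph induced by $S$, $S'$ and the inner points. Its reachability matrix from $S$ to $S'$ is uncrossed.*

*Proof.* Suppose (5) occurs. Then there are paths from $s_1$ to $t_1$ and from $s_2$ to $t_2$, where $s_1,s_2,t_1,t_2$ appear in this cyclic order. Moreover, $s_1$ does not reach $t_2$, and $s_2$ does not reach $t_1$. So the paths share no vertex, and no edge joins them in either direction.

Draw both paths with straight edges. They are disjoint: if edges $a_1b_1$ and $a_2b_2$ meet, then $\|a_1-b_2\|+\|a_2-b_1\|\le2$, so one of these two pairs is an edge.

Next, suppose an edge of one path meets the ray of an end $\tau$ of the other path at a point $z$. There is no edge within $S\cup S'$, and the ray misses the convex set $\Lambda$. So this edge joins an inner point $u$ to a terminal $\tau'$. By the direction of the ray, $\|u-\tau\|\le\|u-z\|\le1$. Hence $\|\tau-\tau'\|\le2$, so $\tau$ and $\tau'$ belong to the same one of $S,S'$ and have the same color. Then $u\tau$ is an edge joining the two paths, which is impossible.

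Thus the paths remain disjoint after they are extended along the four rays to $\partial Q$. Their ends alternate along $\partial Q$, a contradiction. $\square$

**Building the compressed graph:** Split the ordered terminals into halves $I$ and $J$. Since the density is constant, only $O(1)$ terminals of $I$ have an exit point within distance $20$ of an exit point of $J$. Represent reachability between these terminals and $J$ by direct edges.

Split the rest of $I$, and also $J$, by color. For each pair of colors and each direction, Lemma 6 gives an uncrossed matrix. Add the networks of these eight matrices from Lemma 5, identifying their sources and sinks with the terminals. Then recurse on $I$ and $J$. For $p$ terminals, the number of edges satisfies $E(p)\le2E(\lceil p/2\rceil)+O(p^{4/3})$, so the total is $O(\theta^{4/3})$.

Every path between terminals in this digraph corresponds to a residual walk. Conversely, a residual path between terminals splits into subpaths with no terminal in their interiors. Each subpath is represented at the step of the recursion that separates its two ends. Hence the digraph is a compressed residual graph. $\square$
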